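\documentclass[12pt]{iopart}
\expandafter\let\csname equation*\endcsname\relax
\expandafter\let\csname endequation*\endcsname\relax
\usepackage{amsmath,amssymb}
\usepackage{cite}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\sym}{\mathrm{sym}}
\newcommand{\trc}{\operatorname{tr}}
\newcommand{\FI}{\mathcal{I}}
\newcommand{\EE}{\mathbb{E}}
\begin{document}

\title{Reciprocal stiffness and the largest possible learning rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Non-reciprocal forces sustain a steady flow of information between subsystems. We ask how large this flow can be made. We consider steady states of $N$ overdamped variables at a common temperature, driven by a smooth force with bounded derivatives. The eigenvalues of the symmetric part of the force Jacobian lie everywhere in an interval of width $W$, while the skew-symmetric part may be arbitrarily large. For linear forces, the supremum of the learning rate of $k$ variables is $Wk(N-k)/N$. Using a sum rule for the learning rate matrix, we prove that nonlinear forces give exactly the same supremum if $1/4\le k/N\le 3/4$, and gain at most a factor $9/8$ if $k/N<1/4$. For every $k$, the nonlinear supremum is $W(N-k)\ln[N/(N-k)]$ up to universal constant factors. Thus, a single variable never learns faster than $W$, but it can be learned about at a rate of order $W\ln N$. We illustrate the results with two explicit models.
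\vspace*{1ex}\\
\textbf{Keywords:} stochastic thermodynamics, information flow, Fisher information
\end{abstract}

\section{Introduction}\noindent
An autonomous Maxwell's demon has to acquire information continuously. The speed at which it does so is the learning rate, which enters the second law for each subsystem and limits the heat that the demon can draw from a bath \cite{AJM,HE,BHS}. Matsumoto, Sasa and Dechant \cite{MSD} arranged the learning rates of a Langevin system into a learning rate matrix. They called the largest eigenvalue of its symmetric part the learning capacity. It is the largest learning rate that a single variable can attain when the coordinates are rotated.

The learning rate is known to be bounded in terms of the transfer entropy \cite{HBS,HS}, and in terms of the partial entropy production and the Fisher information \cite{MSD}. The latter relation has recently been refined by decomposing the entropy production \cite{CJ,Ito}. These bounds compare the learning rate with other properties of the steady state, which change when the driving changes. They do not say how much information flow a given set of couplings can support.

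The two-particle model of \cite{MSD} suggests that there is such a limit. It has a reciprocal coupling $\kappa$ and a non-reciprocal coupling $\delta$. For equal traps and temperatures, the entropy production diverges as $\delta\to\infty$, but the learning capacity tends to $\kappa$ (see Section \ref{sec:two}). The non-reciprocal force drives the flow, and the reciprocal force sets its ceiling. Does this ceiling persist in general systems, and can nonlinear forces learn faster than linear ones?

In this work, we answer these questions for $N$ overdamped variables at a common temperature, under the regularity assumptions of Section \ref{sec:setup}. Suppose that the eigenvalues of the symmetric part of the force Jacobian stay in an interval of width $W$. Let $W\Gamma(k,N)$ be the supremum of the steady-state learning rate of $k$ variables over all such forces, and let $W\Gamma_{\rm lin}(k,N)$ be the supremum over linear forces. We find
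\begin{equation}
\Gamma_{\rm lin}(k,N)=\frac{k(N-k)}{N},\qquad
\Gamma(k,N)\asymp (N-k)\ln\frac{N}{N-k},
\end{equation}
where $\asymp$ denotes upper and lower bounds with universal constants. Moreover, $\Gamma=\Gamma_{\rm lin}$ for $N/4\le k\le 3N/4$, and $\Gamma\le\frac98\Gamma_{\rm lin}$ for $k<N/4$. Nonlinearity therefore gives an unbounded advantage precisely when a large subsystem learns about a much smaller one.

The main step is a bound on the Fisher information matrix of the steady state. The closest result that we know is the sharp form, due to Altschuler and Chewi \cite{AC}, of Wang's shift Harnack inequality \cite{Wang}. It bounds this matrix by the Lipschitz constant of the force, which diverges with the non-reciprocal coupling. Our bound involves only the symmetric part of the Jacobian. It contains a logarithm of the dimension, which we show to be necessary.

Section 2 defines the problem and derives a sum rule. Section 3 contains the first main result, on the sizes for which linear forces are optimal or nearly so. Section 4 contains the second main result, the logarithmic law. Section 5 treats two examples, one of which supplies the lower bound in that law. The longer derivations are given in the appendices.

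\section{Setup and sum rule for learning rate matrix}\label{sec:setup}
\subsection{Overdamped Langevin equation}
The variables $x\in\mathbb{R}^N$ obey
\begin{equation}\label{langevin}
\dot x=F(x)+\sqrt{2T}\,\xi(t),
\end{equation}
where $\xi$ is standard Gaussian white noise. We set $T=1$ by rescaling $x$. This changes neither the learning rates nor the values taken by the Jacobian of $F$.

We call $F$ \emph{admissible} if it is smooth, each of its derivatives of order at least one is bounded, and (\ref{langevin}) has a steady-state density $p$ with finite moments of all orders. All forces below are admissible. These conditions justify the integrations by parts (see \ref{app:reg}), and the size of the bounds never enters our estimates.

We write $\av{\cdot}$ for the average over $p$, and define
\begin{equation}
s=\nabla\ln p,\qquad \nu=F-s,\qquad H=-\nabla^2\ln p,\qquad \FI=\av{ss^{\rm T}}=\av{H}.
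\end{equation}
Here, $\nu$ is the local mean velocity, $-H$ is the Hessian of $\ln p$, and $\FI$ is the Fisher information matrix. The steady-state equation $\nabla\cdot(p\nu)=0$ gives
\begin{equation}\label{stat}
\av{\nu\cdot\nabla f}=0
\end{equation}
for smooth $f$ such that $f$ and $\nabla f$ grow at most polynomially. The Frobenius norm is denoted by $\|\cdot\|$ and the identity matrix by $I$.

\subsection{Stiffness and learning rates}
The local stiffness matrix is $K_{ab}(x)=-\partial_bF_a(x)$. Its symmetric part $K^\sym=(K+K^{\rm T})/2$ describes the traps and reciprocal couplings. We assume
\begin{equation}\label{range}
mI\le K^\sym(x)\le MI\quad\text{for all }x,\qquad W=M-m>0 .
\end{equation}
The number $m$ may be negative. No bound is prescribed for the non-reciprocal part $K-K^\sym$.

In the steady state, the learning rate matrix of \cite{MSD} is $L=\av{\nu s^{\rm T}}$. Integration by parts expresses it as the average of a local matrix $\Lambda_{ab}=-\partial_b\nu_a$:
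\begin{equation}\label{LKI}
L=\av{\Lambda}=\av{K}-\FI,\qquad \Lambda=K-H .
\end{equation}
Taking $f=\ln p$ in (\ref{stat}) gives $\trc L=0$. Equivalently, $\trc\FI=\av{\trc K}$, a quantity known as the inflow rate \cite{FR}. In particular, $M>0$.

We split $x=(y,z)$ into $k$ and $j=N-k$ variables, where $1\le k\le N-1$. Let $P$ and $Q=I-P$ be the corresponding orthogonal projections. The learning rates are
\begin{equation}
l^y=\trc(PL),\qquad l^z=\trc(QL)=-l^y .
\end{equation}
We define $\Gamma(k,N)$ as the supremum of $l^y/W$ over all admissible $F$ and all $m<M$ satisfying (\ref{range}). Restricting to constant $K$ defines $\Gamma_{\rm lin}(k,N)$. Both classes are invariant under rotations, so $P$ may be any orthogonal projection of rank $k$.

A constant, positive definite diffusion matrix $D$ that commutes with $P$ is covered as well. The substitution $x\to D^{-1/2}x$ preserves $l^y$, and (\ref{range}) must then be imposed on the symmetric part of $D^{-1/2}KD^{1/2}$.

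\subsection{Sum rule}
Integrating by parts and using $H_{ac}=-\partial_cs_a$, we obtain
\begin{equation}
\av{(H\Lambda)_{ab}}=\sum_c\av{\nu_c(\partial_bH_{ac}+s_bH_{ac})}
=\av{\nu\cdot(\nabla H_{ab}-s_b\nabla s_a)} .
\end{equation}
Adding the same expression with $a$ and $b$ exchanged gives $\av{\nu\cdot\nabla(2H_{ab}-s_as_b)}$, which vanishes by (\ref{stat}). Hence,
\begin{equation}\label{orth}
\av{H\Lambda+\Lambda^{\rm T}H}=0 .
\end{equation}
This is the statement that $\FI$ is constant in time, and the calculation is of the kind used in Bakry--\'Emery theory \cite{BGL}. For a linear force, $H$ is constant, and (\ref{orth}) implies that $L$ has zero diagonal in an eigenbasis of $H$. This recovers the absence of learning in principal component coordinates found in \cite{MSD}.

For a general force, the trace of (\ref{orth}) and $\trc L=0$ give $\av{\trc[(H-cI)\Lambda^\sym]}=0$ for every real $c$. Since $K^\sym=H+\Lambda^\sym$, we arrive at the sum rule
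\begin{equation}\label{sumrule}
\begin{split}
\av{\|K^\sym-cI\|^2}&=\av{\|H-cI\|^2}+\av{\|\Lambda^\sym\|^2}\\
&=\av{\|2\Lambda^\sym-(K^\sym-cI)\|^2}.
\end{split}
\end{equation}
The non-reciprocal part of $K$ does not appear in it.

\section{Maximal learning rate and optimality of linear forces}\noindent
Our first main result consists of the following three statements:
\begin{align}
\Gamma_{\rm lin}(k,N)&=\frac{k(N-k)}{N}&&\text{for all }k,\label{R1}\\
\Gamma(k,N)&=\Gamma_{\rm lin}(k,N)&&\text{for }\tfrac N4\le k\le\tfrac{3N}4,\label{R2}\\
\Gamma(k,N)&\le\min\Big\{k,\frac{k+\sqrt{kN}}4\Big\}\le\frac98\,\Gamma_{\rm lin}(k,N)&&\text{for }k<\tfrac N4 .\label{R3}
\end{align}
In the derivations, we use $q=k/N$ and $B=(K^\sym-mI)/W$. Then $0\le B\le I$ and $\|P-qI\|^2=Nq(1-q)$.

\subsection{Linear forces}
For constant $K$, the steady state is Gaussian. Fix an orthonormal eigenbasis of $H$, and let $\Pi$ map a matrix to its diagonal part in this basis. Because $L$ has zero diagonal, $H=\Pi K^\sym$. Therefore,
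\begin{equation}
l^y/W=\trc[P(B-\Pi B)]=\trc[(P-\Pi P)B].
\end{equation}
This expression is unchanged under $(P,B)\to(I-P,I-B)$, so in bounding it we may assume $k\le N/2$. It is largest when $B$ is the projection $P_+$ onto the positive eigenspace of $P-\Pi P$. Since $\Pi P\ge0$, the quadratic form of $P-\Pi P$ is non-positive on the kernel of $P$. The rank $r$ of $P_+$ is thus at most $k$. Using $\trc(P-\Pi P)=0$ and $\|P-\Pi P\|\le\|P-qI\|$, we find
\begin{equation}
\frac{l^y}W\le\Big\|P_+-\frac rNI\Big\|\,\|P-qI\|
=\sqrt{\frac{r(N-r)}N\,\frac{k(N-k)}N}\le\frac{k(N-k)}N .
\end{equation}

To approach this value, we adapt a construction used to accelerate relaxation \cite{LNP}. By the Schur--Horn theorem \cite{HJ}, there is an orthonormal basis in which all diagonal elements of $P$ equal $q$. In this basis, set
\begin{equation}
H=\mathrm{diag}(h_a),\quad h_a=1+q+\varepsilon a,\qquad
A_{ab}=\frac{2P_{ab}}{h_b-h_a}\ \ (a\ne b),\quad A_{aa}=0,
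\end{equation}
with $\varepsilon>0$, and take $K=(I+A)H$. Because $A$ is skew-symmetric, the centered Gaussian with covariance $H^{-1}$ is the steady state. We have $L=AH$ and $L^\sym=P-qI$, so $l^y=k(1-q)$. Moreover, $K^\sym=I+P+O(\varepsilon)$, so we may let $W\to1$. This proves (\ref{R1}).

\subsection{Subsystems of comparable size}
Now let $F$ be any admissible force, and put $b=\av{\trc B}/N\in[0,1]$. Since $L$ and $P-qI$ are traceless,
\begin{equation}
\frac{2l^y}{W}=\av{\trc[(P-qI)B]}
+\Big\langle\trc\Big[(P-qI)\Big(\frac{2\Lambda^\sym}W-(B-bI)\Big)\Big]\Big\rangle .
\end{equation}
The first term is at most $N[\min(q,b)-qb]$. For the second, we use the Cauchy--Schwarz inequality, the sum rule (\ref{sumrule}) with $c=m+Wb$, and the bound $\av{\|B-bI\|^2}\le Nb(1-b)$, which follows from $B^2\le B$. The result is
\begin{equation}\label{Phi}
\frac{2l^y}{NW}\le\Phi(q,b)\equiv\min(q,b)-qb+\sqrt{q(1-q)b(1-b)} .
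\end{equation}
Write $q=\sin^2\alpha$ and $b=\sin^2\theta$ with angles in $[0,\pi/2]$. For $b\ge q$,
\begin{equation}\label{Phi2}
\Phi=\tfrac12\sin\alpha\,[\sin\alpha+\sin(\alpha+2\theta)]\le\tfrac12(q+\sqrt q).
\end{equation}
If $q\ge1/4$, then $\alpha+2\theta\in[\pi/2,3\pi/2]$ for all $\theta\ge\alpha$. The maximum over $b\ge q$ is then $\Phi(q,q)=2q(1-q)$. By the symmetry $\Phi(q,b)=\Phi(1-q,1-b)$, the maximum over $b\le q$ is also $\Phi(q,q)$ whenever $q\le3/4$. Together with (\ref{R1}), this proves (\ref{R2}).

\subsection{Small subsystems and learning capacity}
For $q<1/4$, the preceding argument gives $\Gamma\le(k+\sqrt{kN})/4$. A second bound follows from $\FI\ge mI$.

This inequality is trivial for $m\le0$. For $m>0$, we use the standard semigroup argument \cite{BGL}. By (\ref{range}), two solutions of (\ref{langevin}) driven by the same noise approach each other at least as fast as $e^{-mt}$. Hence, for a unit vector $v$, the function $f_t(x)=\EE[v\cdot x(t)\,|\,x(0)=x]$ satisfies $|\nabla f_t|\le e^{-mt}$, and
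\begin{equation}
\mathrm{Var}(v\cdot x)=2\int_0^\infty\av{|\nabla f_t|^2}\,dt\le\frac1m .
\end{equation}
The Cram\'er--Rao inequality then gives $v^{\rm T}\FI v\ge m$. By (\ref{LKI}), we conclude that
\begin{equation}\label{cap}
L^\sym\le WI,\qquad \Gamma(k,N)\le k\quad\text{for all }k .
\end{equation}
The ratio of $k$ to $\Gamma_{\rm lin}$ is $1/(1-q)$, which is at most $9/8$ for $q\le1/9$. The ratio of $(k+\sqrt{kN})/4$ to $\Gamma_{\rm lin}$ is $1/[4\sqrt q(1-\sqrt q)]$, which is at most $9/8$ for $1/9\le q\le1/4$. This proves (\ref{R3}).

The case $k=1$ concerns the learning capacity $l_c$. We have shown that $l_c\le W$ in every dimension, and that its supremum is exactly $(1-1/N)W$ for $N=2,3,4$.

\section{Logarithmic enhancement by nonlinear forces}\noindent
Our second main result covers all subsystem sizes. There are universal constants $c_1,c_2>0$ such that, for all $N$ and $1\le j\le N-1$,
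\begin{equation}\label{R4}
c_1\,j\ln\frac Nj\le\Gamma(N-j,N)\le c_2\,j\ln\frac Nj .
\end{equation}
The sum rule alone gives an upper bound of order $\sqrt{jN}$ through (\ref{Phi}). To reach the logarithm, we prove the following inequality. For every admissible force satisfying (\ref{range}) and every orthogonal projection $Q$ of rank $j\ge1$,
\begin{equation}\label{fisher}
\trc(Q\FI)\le j\Big[M+W\Big(84+9\ln\frac Nj\Big)\Big].
\end{equation}
In equilibrium, $\FI=\av K\le MI$. Thus, (\ref{fisher}) limits how much non-reciprocal driving can sharpen the density in $j$ directions. We have not optimized the constants.

\subsection{Upper bound on Fisher information}
By the rescaling $x\to\sqrt Wx$, $t\to Wt$, we may assume $W=1$. Put $\mu=M+1$. Since $M>0$, we have $m>-1$ and $-\mu I\le K^\sym\le\mu I$.

We treat long and short length scales separately. Let $X$ have density $p$, and let $p_v$ be the density of $X+v$. For every $v\in\mathbb R^N$ and integer $n\ge0$, the Kullback--Leibler divergence satisfies
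\begin{equation}\label{shift}
D_{\rm KL}(p_v\|p)\le\frac{2\beta+1}4|v|^2+56N4^{-n},\qquad
\beta=\sqrt{\mu^2+32(n+1)^2}
\end{equation}
(see \ref{app:shift}). The additive term prevents us from letting $v\to0$, so short scales need another estimate. Let $\zeta$ be an independent centered Gaussian vector with covariance $\tau I$, and let $\FI_\tau$ be the Fisher information matrix of $X+\zeta$. Then, for every $\tau>0$,
\begin{equation}\label{smooth}
\FI_\tau\le\FI,\qquad \trc(\FI-\FI_\tau)\le6N\mu^2\tau
\end{equation}
(see \ref{app:smooth}).

To combine these estimates, we average $D_{\rm KL}(p_v\|p)=\EE[\ln p(X)-\ln p(X+v)]$ over $v=Q\zeta$. With $S[\cdot]$ denoting the Shannon entropy, the average is
\begin{equation}
-\EE\ln p(X+Q\zeta)-S[X]\ \ge\ S[X+Q\zeta]-S[X]\ \ge\ \frac\tau2\trc(Q\FI_\tau).
\end{equation}
The first step is Gibbs' inequality. The second uses de Bruijn's identity \cite{Stam}. As the noise variance in the range of $Q$ grows from $0$ to $\tau$, the entropy grows at the rate $\frac12\trc(Q\FI')$, where $\FI'$ is the current Fisher information matrix. We have $\FI'\ge\FI_\tau$, because adding further independent noise decreases this matrix.

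Since $\EE|Q\zeta|^2=j\tau$, inequalities (\ref{shift}) and (\ref{smooth}) yield
\begin{equation}
\trc(Q\FI)\le j\Big(\beta+\frac12\Big)+\frac{112N4^{-n}}\tau+6N\mu^2\tau .
\end{equation}
We choose $n=\lceil\log_2(N\mu/j)\rceil$ and $\tau=2^{2-n}/\mu$. The last two terms then add up to $52N\mu2^{-n}\le52j$. By the triangle inequality,
\begin{equation}
\beta\le\sqrt{\mu^2+32(\log_2\mu)^2}+\sqrt{32}\Big(2+\log_2\frac Nj\Big).
\end{equation}
For $\mu\ge1$, the square root is at most $\mu+16(\log_2\mu)^2/\mu\le\mu+19$. Collecting the constants gives (\ref{fisher}).

\subsection{Growth law for maximal learning rate}
From (\ref{LKI}), we have $l^y=-l^z\le\trc(Q\FI)-jm$. Therefore,
\begin{equation}
\Gamma(N-j,N)\le j\Big(85+9\ln\frac Nj\Big).
\end{equation}
This gives the upper bound in (\ref{R4}) for $j\le N/2$. For $j>N/2$, it follows from (\ref{cap}) and $j\ln(N/j)\ge jk/N\ge k/2$.

For the lower bound, Section \ref{sec:breath} provides constants $d_0\ge2$ and $C$ with the following property. For every $d\ge d_0$, there is an admissible force on $(y,z)\in\mathbb R^d\times\mathbb R$ such that
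\begin{equation}\label{block}
(1-\varepsilon_d)I\le K^\sym\le(1+\varepsilon_d)I,\qquad
\FI_{zz}\ge1+\varepsilon_d+\frac19,\qquad \varepsilon_d=\frac C{\ln d}.
\end{equation}
In particular, $l^y=\FI_{zz}-\av{K_{zz}}\ge1/9$.

If $N/j\ge d_0+1$, take $j$ independent copies of this system with $d+1=\lfloor N/j\rfloor$. Give each remaining variable the force $-x_a$ and include it in $y$. The learning rates add, while $W=2\varepsilon_d$. Hence, $\Gamma(N-j,N)\ge j\ln d/(18C)$, as required. The same systems show that the logarithm in (\ref{fisher}) cannot be replaced by a function that grows more slowly.

If $N/j<d_0+1$, then $j\ln(N/j)\le k\le(d_0+1)\Gamma_{\rm lin}(k,N)$, so linear forces suffice. This completes the derivation of (\ref{R4}).

For $j=1$, the result shows that the two ends of the spectrum of $L^\sym$ behave differently. The largest eigenvalue is at most $W$. The smallest is at least $-W$ for linear forces, but for nonlinear forces its infimum is of order $-W\ln N$.

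\section{Examples}\noindent
The first example approaches the exact bound for two variables. The second realizes the logarithmic enhancement.

\subsection{Two interacting particles}\label{sec:two}
Consider two particles in traps of stiffness $k_0>0$, with an interaction potential $U(y-z)$ and a non-reciprocal coupling $\delta$:
\begin{equation}
F^y=-k_0y-U'(y-z)+\delta z,\qquad F^z=-k_0z+U'(y-z)-\delta y .
\end{equation}
The eigenvalues of $K^\sym$ are $k_0$ and $k_0+2U''$. If the force is admissible and $0\le U''\le\kappa$, then (\ref{R2}) gives $l_c\le\kappa$ for every $\delta$ and every temperature. By the second law for a subsystem \cite{HE}, neither particle can absorb heat at a rate greater than $T\kappa$.

The harmonic case $U''=\kappa$ is the model of \cite{MSD} with equal traps. By (\ref{orth}), $K=(I+aJ)H$ for some number $a$, where $J$ is the rotation by $\pi/2$. Comparing traces and skew-symmetric parts gives $a=\delta/(k_0+\kappa)$. If $H_0$ is the traceless part of $H$, then $L^\sym=aJH_0$. The traceless part of $K^\sym$ is $(I+aJ)H_0$ and has eigenvalues $\pm\kappa$. Consequently,
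\begin{equation}
l_c=\frac{\kappa|\delta|}{\sqrt{(k_0+\kappa)^2+\delta^2}},\qquad
\sigma=\av{|\nu|^2}=\frac{2\delta^2}{k_0+\kappa}.
\end{equation}
The harmonic spring thus approaches the bound as the entropy production rate $\sigma$ diverges. No anharmonic spring with $0\le U''\le\kappa$ exceeds this limit.

\subsection{A particle coupled to a breathing mode}\label{sec:breath}
We now construct the force used in (\ref{block}). For $d$ particles in traps of unit stiffness, the radius $\rho=|y|$ moves in the free energy $\rho^2/2-(d-1)\ln\rho$. At its minimum, this free energy has curvature $2$, twice the stiffness of the traps. We couple this collective mode non-reciprocally to one further particle $z$. The coupling is switched off logarithmically slowly, as in John's example of a large rotation with small strain \cite{John}.

Let $R=\sqrt{d-1}\ge4$, $u=\rho-R$ and $V=z^2+u^2$. Fix a smooth function $\chi$ with values in $[0,1]$, equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. Define
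\begin{equation}
F^z=-z+\omega u,\qquad F^y=-y-\omega z\frac y\rho,\qquad
\omega(V)=\chi\Big(\frac{\ln(1+V)}{\ln R}\Big).
\end{equation}
The coupling vanishes unless $V<R$, and in that region $\rho\ge R/2$. It is therefore smooth and compactly supported, and $F$ is admissible.

The Jacobian of the coupling is block-diagonal. In the $(z,\rho)$ plane, it is a skew-symmetric matrix plus a term of norm $2V|\omega'(V)|\le2\max|\chi'|/\ln R$. In the $d-1$ angular directions, it is $-\omega z/\rho$ times the identity, and $|\omega z/\rho|\le2/\sqrt R$. This proves the first part of (\ref{block}).

On functions of $(z,u)$, the generator of the dynamics is
\begin{equation}
\mathcal G=\partial_z^2+\partial_u^2+(-z+\omega u)\partial_z-\Big(u+\frac{Ru}\rho+\omega z\Big)\partial_u .
\end{equation}
We have $\av{\mathcal Gf}=0$ for every polynomial $f(z,u)$. Indeed, as a function of $x$, such an $f$ is locally Lipschitz, and its second derivatives have only an integrable singularity of order $1/\rho$. The choices $f=V$ and $f=V^2$ give
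\begin{equation}
\av V+R\av{u^2/\rho}=2,\qquad \av{V^2}+R\av{Vu^2/\rho}=4\av V\le8 .
\end{equation}
Since $\omega=1$ for $V\le\sqrt R-1$, it follows that
\begin{equation}\label{errors}
\av{(1+V)u^2/\rho}\le\frac{10}R,\qquad \av{(1-\omega)V}\le\frac8{\sqrt R-1}.
\end{equation}
Next, take $f=z^2/2$, $u^2/2$ and $zu$, and use $u+Ru/\rho=2u-u^2/\rho$. By (\ref{errors}), as $d\to\infty$,
\begin{equation}
\begin{split}
&\av{z^2}-\av{zu}\to1,\qquad 2\av{u^2}+\av{zu}\to1,\\
&3\av{zu}+\av{z^2}-\av{u^2}\to0 .
\end{split}
\end{equation}
Solving these relations gives $\av{z^2}\to8/9$. The Cram\'er--Rao inequality yields $\FI_{zz}\ge1/\av{z^2}\to9/8$, which proves the second part of (\ref{block}) for large $d$.

In this model, the information flow stays above $1/9$ while the reciprocal stiffness becomes uniformly isotropic. The required difference in stiffness comes from the entropy of the breathing mode.

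\section{Conclusion}\noindent
We have studied the largest steady-state learning rate compatible with a given range of reciprocal stiffness, for admissible forces and isotropic noise. We found it exactly for linear forces, and for nonlinear forces when each subsystem contains at least a quarter of the variables. For all other sizes, we found it up to universal factors. A small subsystem gains at most a factor $9/8$ from nonlinearity. A large subsystem learning about $j\ll N$ variables gains a factor of order $\ln(N/j)$.

The exact value of $\Gamma$ outside the range in (\ref{R2}) remains open. In particular, we do not know whether the factor $9/8$ can be replaced by $1$, or at which fraction $k/N$ nonlinear forces first outperform linear ones.

\appendix
\section{Regularity of the steady state}\label{app:reg}
The density solves $\Delta p-F\cdot\nabla p-(\nabla\cdot F)p=0$, so it is smooth and positive. Rescale the ball of radius $(1+|x|)^{-1}$ around $x$ to the unit ball. Because $F$ grows at most linearly, the rescaled coefficients and their derivatives are bounded uniformly in $x$. The Harnack inequality and interior Schauder estimates \cite{GT} give
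\begin{equation}
|\nabla^rp(x)|\le C_r(1+|x|)^rp(x)\qquad(r\ge1).
\end{equation}
Thus, $\ln p$ and all its derivatives grow at most polynomially. Since $p$ has all moments, the boundary terms in our integrations by parts vanish.

The same growth property holds for the density $\tilde p$ of $X+\zeta$. The derivatives of $\ln\tilde p(x)$ are polynomials in the conditional moments of $\zeta$ given $X+\zeta=x$. The conditional mean of $e^{|\zeta|^2/(2\tau)}$ is $(2\pi\tau)^{-N/2}/\tilde p(x)$, which is at most a constant times $e^{|x|^2/\tau}$. By Jensen's inequality, these moments grow at most polynomially in $x$.

\section{Increments of the force}\label{app:zyg}
Here and in the remaining appendices, $W=1$. We write $\delta_hF(x)=F(x+h)-F(x)$. Condition (\ref{range}) gives
\begin{equation}\label{mono}
-M|h|^2\le h\cdot\delta_hF(x)\le-m|h|^2 .
\end{equation}
Vector fields of bounded strain are known to obey second-difference bounds \cite{Reimann}. We need the following versions, whose constants do not depend on $N$:
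\begin{align}
|F(x+h)+F(x-h)-2F(x)|&\le4|h|,\label{zyg}\\
|\delta_hF(x)-\delta_hF(x')|&\le4(n+1)|h|+2^{2-n}|x-x'|,\label{incr}
\end{align}
for every integer $n\ge0$.

To prove (\ref{zyg}), set $f(a)=\delta_aF(x)+Ma$ and $G(a,b)=(f(a)-f(b))\cdot(a-b)$. By (\ref{mono}), $0\le G(a,b)\le|a-b|^2$. For every vector $w$,
\begin{equation}
\begin{split}
(f(h)+f(-h))\cdot w&=2G(w,0)+G(h,0)+G(-h,0)-G(w,h)-G(w,-h)\\
&\le2|w|^2+2|h|^2 .
\end{split}
\end{equation}
Maximizing over $|w|=|h|$ gives (\ref{zyg}).

It follows that $|\delta_hF-\frac12\delta_{2h}F|\le2|h|$. By iteration, $|\delta_hF-2^{-n}\delta_wF|\le2n|h|$ for $w=2^nh$. Furthermore,
\begin{equation}
\delta_wF(x')-\delta_wF(x)=[F(x'+w)+F(x)]-[F(x')+F(x+w)].
\end{equation}
The arguments in the two brackets have the same midpoint. Applying (\ref{zyg}) at that point bounds the right-hand side by $4|w|+4|x-x'|$. Combining these estimates gives (\ref{incr}).

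\section{Derivation of (\ref{shift})}\label{app:shift}
We use the coupling method of \cite{Wang,AC}, in which a trajectory is displaced gradually and the cost is computed with Girsanov's theorem. In \cite{AC}, the displacement has a fixed direction. Here, we let the noiseless dynamics carry it, so that rapid rotation costs nothing.

Let $X_t$, $0\le t\le1$, be a stationary solution of (\ref{langevin}). Let $a_t$ solve $\dot a=F(a)$ with $a_0=X_0$. It\^o's formula, (\ref{mono}) and $m>-1$ give $\frac{d}{dt}\EE|X_t-a_t|^2\le2\EE|X_t-a_t|^2+2N$. Hence,
\begin{equation}\label{loc}
\EE|X_t-a_t|^2\le N(e^{2t}-1)\le7N .
\end{equation}
Set $\phi(t)=\sinh(\beta t)/\sinh\beta$ and $g=M+\dot\phi/\phi>0$. Define $h_t$ on $(0,1]$ by solving
\begin{equation}
\dot h_t=\delta_{h_t}F(a_t)+g(t)h_t,\qquad h_1=v,
\end{equation}
backward in time. This path is a function of $X_0$ alone. By (\ref{mono}), $|h_t|/\phi(t)$ is non-decreasing, so $|h_t|\le\phi(t)|v|$. Thus, $h$ extends to $h_0=0$ and has a bounded derivative.

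The process $Z_t=X_t+h_t$ starts with density $p$ and ends with density $p_v$. It solves (\ref{langevin}) with the additional bounded, adapted drift
\begin{equation}
b_t=g h_t+e_t,\qquad e_t=\delta_{h_t}F(a_t)-\delta_{h_t}F(X_t).
\end{equation}
Under the change of measure that removes $b_t$, the variable $Z_1$ has density $p$. Girsanov's theorem and the data processing inequality therefore give
\begin{equation}\label{girs}
D_{\rm KL}(p_v\|p)\le\frac14\int_0^1\EE|b_t|^2dt .
\end{equation}
We have $h_t\cdot e_t\le|h_t|^2$ by (\ref{mono}), and $|e_t|$ is bounded by (\ref{incr}). It follows that
\begin{equation}
|b_t|^2\le\big[(g+1)^2+32(n+1)^2\big]\phi^2|v|^2+32\cdot4^{-n}|X_t-a_t|^2 .
\end{equation}
Since $(g+1)\phi=\mu\phi+\dot\phi$, the coefficient of $|v|^2$ integrates to
\begin{equation}
\mu+\int_0^1(\dot\phi^2+\beta^2\phi^2)\,dt=\mu+\beta\coth\beta\le2\beta+1 .
\end{equation}
Substituting this and (\ref{loc}) into (\ref{girs}) gives (\ref{shift}).

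\section{Derivation of (\ref{smooth})}\label{app:smooth}
Let $\tilde X=X+\zeta$ and $\tilde s=\nabla\ln\tilde p$. Differentiating the convolution gives $\tilde s(\tilde X)=\EE[s(X)|\tilde X]$. Hence, $\eta=s(X)-\tilde s(\tilde X)$ is orthogonal to every square-integrable function of $\tilde X$, and
\begin{equation}
\FI-\FI_\tau=\EE[\eta\eta^{\rm T}]\ge0 .
\end{equation}
For each fixed $\zeta$, the vector $\eta$ is a gradient with respect to $X$. By (\ref{stat}), $\EE[\nu(X)\cdot\eta]=0$. Therefore,
\begin{equation}
\EE|\eta|^2=\EE[s(X)\cdot\eta]=\EE[F(X)\cdot\eta]=-\EE[\delta_\zeta F(X)\cdot\eta].
\end{equation}

A local rigid rotation does not contribute to the last expression. Let $\Omega(x)$ be the skew-symmetric part of $-\EE K(x+\zeta)$. The average of $(\Omega(X)\zeta)\cdot s(X)$ vanishes because $\zeta$ is centered. The average of $(\Omega(X)\zeta)\cdot\tilde s(X+\zeta)$ vanishes by Gaussian integration by parts, because $\nabla\tilde s$ is symmetric. The Cauchy--Schwarz inequality now gives
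\begin{equation}\label{etaw}
\EE|\eta|^2\le\EE|w|^2,\qquad w(\zeta)=\delta_\zeta F(X)-\Omega(X)\zeta .
\end{equation}

We estimate the right-hand side at fixed $X$, averaging only over $\zeta$. By symmetry and (\ref{zyg}), $|\EE w|\le2\EE|\zeta|\le2\sqrt{N\tau}$. The matrix $\EE\nabla w$ is symmetric by the choice of $\Omega$. For such fields, the Gaussian Poincar\'e--Korn inequality \cite{CDHMM} states that
\begin{equation}\label{korn}
\EE|w-\EE w|^2\le2\tau\,\EE\|(\nabla w)^\sym\|^2 .
\end{equation}
Its right-hand side is at most $2N\mu^2\tau$. Thus, $\EE|w|^2\le4N\tau+2N\mu^2\tau\le6N\mu^2\tau$, and (\ref{etaw}) gives (\ref{smooth}).

For completeness, we verify (\ref{korn}), scaling to $\tau=1$. Expand $w-\EE w=\sum_{r\ge1}w_r$ in Hermite polynomials of degree $r$. Both sides of (\ref{korn}) split into sums over $r$. For $r=1$, the matrix $\nabla w_1$ is symmetric and $\EE|w_1|^2=\|\nabla w_1\|^2$. For $r\ge2$, Gaussian integration by parts gives
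\begin{equation}
\begin{split}
\EE\|\nabla w_r\|^2&=r\,\EE|w_r|^2,\\
\EE|w_r|^2+\EE\trc[(\nabla w_r)^2]&=\EE(\nabla\cdot w_r-\zeta\cdot w_r)^2\ge0 .
\end{split}
\end{equation}
Consequently, $2\EE\|(\nabla w_r)^\sym\|^2\ge(r-1)\EE|w_r|^2\ge\EE|w_r|^2$. Summing over $r$ proves (\ref{korn}).

\end{document}
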